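\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{\hfill~~$\Box$\medskip}
\newcommand{\Aut}{\operatorname{Aut}}

\begin{document}
\sloppy

\title{{\bf Recognizing permuted Toeplitz matrices: quasi-polynomial time for square matrices, NP-completeness for rectangular ones}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many solvable cases of the Quadratic Assignment Problem require a coefficient matrix to be a Toeplitz matrix. We consider the problem of recognizing this structure after the rows and columns have been permuted. For square matrices with arbitrary entries we give a deterministic quasi-polynomial algorithm, both for one common permutation and for independent row and column permutations. The algorithm takes $n^{O(\log n)}$ steps plus polynomially many graph isomorphism tests, and it lists all Toeplitz matrices into which the input can be permuted. Hence neither problem is NP-hard, unless all of NP has quasi-polynomial algorithms. In contrast, for every fixed $\varepsilon>0$ the problem with independent permutations is NP-complete for $0$-$1$ matrices with $k$ rows and between $k$ and $k^{1+\varepsilon}$ columns.
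\end{abstract}

\section{Introduction}
\label{sec:intro}

Given two real $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$, the Quadratic Assignment Problem (QAP) asks for a permutation $\pi$ of $\{1,\ldots,n\}$ with the least value of
\[
Z_\pi(A,B)~=~\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij}\,;
\]
see the book by \c{C}ela \cite{Cela}. The problem is NP-hard, and a long line of work has singled out matrix structures which make it easy. In the results of Burkard, \c{C}ela, Rote \& Woeginger \cite{BCRW}, Deineko \& Woeginger \cite{DW}, Laurent \& Seminaroti \cite{LS}, and \c{C}ela, Deineko \& Woeginger \cite{CDW}, one of the two matrices is a Toeplitz matrix.

Renumbering the indices of a matrix leaves the optimal value unchanged, but it hides the structure. Every special case therefore comes with the problem of recognizing its permuted instances. The paper \cite{CDW}, which is our starting point, formulates this problem in two variants: rows and columns are permuted either in the same way or independently. We study both variants for the class of \emph{all} Toeplitz matrices, and prove the following.
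\begin{itemize}
\item For $n\times n$ matrices both variants can be solved in deterministic time $2^{O(\log^3 n)}$ (Theorem~\ref{thm:main}). The bound becomes $n^{O(\log n)}$ with the graph isomorphism algorithm of the recent preprint \cite{HJ}. The same bounds hold for every class of square Toeplitz matrices with a polynomial membership test, such as the benevolent matrices of \cite{BCRW,CDW}.
\item For $k\times N$ matrices with $k\le N$, the complexity of the independent variant depends on the ratio $N/k$. The running time stays quasi-polynomial if this ratio is polylogarithmic in $k$. If the ratio may reach $k^\varepsilon$ for a fixed $\varepsilon>0$, the problem is NP-complete. Under the Exponential Time Hypothesis there is no polynomial algorithm even for ratios up to $\log^6k$ (Theorem~\ref{thm:hard}).
\end{itemize}
Whether the independent variant is NP-hard for square $0$-$1$ matrices was asked in 2015, in the equivalent language of Hankel matrices \cite{Hankel}. Our first result shows that it is not, unless all of NP can be solved in quasi-polynomial time. We do not obtain a polynomial algorithm for square matrices.

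\section{Preliminaries and definitions}
\label{sec:prelim}

Logarithms without a subscript have base $2$, and maps are composed from right to left. Our recognition algorithm only compares entries for equality, so we treat the entries as small integers.

\begin{definition}{\bf Permuted Toeplitz matrices}\\
A $k\times N$ matrix $T=(t_{ij})$ is a \emph{Toeplitz matrix} if $t_{ij}=t_{i+1,j+1}$ for all $i<k$ and $j<N$.

The \emph{independent recognition problem} asks, for a given matrix $A$, whether there are permutations $\varphi$ and $\psi$ such that $(a_{\varphi(i)\psi(j)})$ is a Toeplitz matrix. In the \emph{simultaneous recognition problem} the matrix is square and $\varphi=\psi$ is required.
\end{definition}

For adjacency matrices the simultaneous problem is the recognition of Toeplitz graphs \cite{vanDal}. Reversing the columns of a Toeplitz matrix gives a Hankel matrix, so the independent problem is also the recognition problem for permuted Hankel matrices.

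Polynomial recognition algorithms are known for several other classes in this area, among them permuted Kalmanson matrices \cite{DRW}, Robinson matrices \cite{PF} and Demidenko matrices \cite{Demi}. These classes are defined by inequalities between entries. Toeplitz matrices which are also Robinson matrices are treated in \cite{LS}. A general Toeplitz matrix obeys no such inequalities.

The closest earlier work concerns circulants. Evdokimov \& Ponomarenko \cite{EP} recognize circulant graphs in polynomial time, and Muzychuk \& Ponomarenko \cite{MP} find, in polynomial time and up to conjugacy, all regular cyclic subgroups of a given permutation group. The link between the two is that the cyclic shift is an automorphism of a circulant. Among the Toeplitz graphs, however, only the regular ones are circulants \cite{Moj}. We are not aware of an earlier subexponential algorithm for either recognition problem on general square matrices.

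It is convenient to treat both problems within one larger class.

\begin{definition}{\bf Mosaic Toeplitz matrices}\\
A \emph{shape} is a sequence $\nu=(n_1,\ldots,n_b)$ of positive integers. We write $n=\sum_s n_s$ and $m=\min_s n_s$. The \emph{positions} of $\nu$ are the pairs $(s,i)$ with $1\le s\le b$ and $1\le i\le n_s$, and the positions with the same $s$ form a \emph{track}.

A matrix $T$ whose rows and columns are indexed by the positions is \emph{$\nu$-Toeplitz} if
\[
t_{(s,i),(s',j)}=t_{(s,i+1),(s',j+1)}\qquad\mbox{whenever } i<n_s \mbox{ and } j<n_{s'}.
\]
In other words, $T$ consists of $b^2$ rectangular Toeplitz blocks.
\end{definition}

\begin{definition}{\bf Isomorphisms and automorphisms}\\
A \emph{matrix on} a finite set $V$ has its rows and its columns indexed by $V$. Its principal submatrix on $X\subseteq V$ is denoted by $A[X]$.

An \emph{isomorphism} from a matrix $A$ on $V$ to a matrix $A'$ on $V'$ is a bijection $\varphi\colon V\to V'$ with $a'_{\varphi(x)\varphi(y)}=a_{xy}$ for all $x,y\in V$. The isomorphisms from $A$ to itself form the group $\Aut A$, which is trivial if $V=\emptyset$.

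For a permutation group $G$, the subgroup fixing each of the points $x_1,\ldots,x_k$ is denoted by $G_{x_1,\ldots,x_k}$.
\end{definition}

Our algorithm uses three known facts.
\begin{itemize}
\item[(F1)] For two matrices of order at most $n$ one can decide whether they are isomorphic, find an isomorphism if there is one, and find generators of their automorphism groups. This takes polynomial time plus $n^{O(1)}$ isomorphism tests on graphs with $n^{O(1)}$ vertices (Miller \cite{Miller}, Mathon \cite{Mathon}).
\item[(F2)] Isomorphism of graphs with $n$ vertices can be decided in deterministic time $2^{O(\log^3n)}$ (Babai \cite{Babai}, with the analysis of Helfgott \cite{Helfgott}). The preprint of Hajiaghayi \& JafariRaviz \cite{HJ} gives $n^{O(\log n)}$.
\item[(F3)] From generators of a permutation group one can compute in polynomial time its order, its orbits, generators of any subgroup $G_{x_1,\ldots,x_k}$, and an element mapping a given point to a given point of the same orbit (see Seress \cite{Seress}).
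\end{itemize}

The following observation holds for every square matrix. It is the basis of our running time bound.

\begin{observation}\label{obs:delete}
Let $A$ be a matrix on a set $V$ of $n$ elements, and let $X,Y\subseteq V$ be disjoint. Then
\[
|\Aut A[V\setminus X]|\cdot|\Aut A[V\setminus Y]|~\le~ n^{|X|+|Y|}\cdot|\Aut A|\cdot|\Aut A[V\setminus(X\cup Y)]|\,.
\]
\end{observation}
\proof
Put $M=V\setminus(X\cup Y)$ and $G=\Aut A[M]$. Let $G'$ consist of those permutations of $M$ which, extended by the identity on $X$, are automorphisms of $A[M\cup X]$. Define $G''$ in the same way with $Y$ in place of $X$. Both are subgroups of $G$. Fixing one point divides the order of a permutation group by at most $n$, and hence
\[
|G'|\ge n^{-|X|}\,|\Aut A[V\setminus Y]|\,,\qquad |G''|\ge n^{-|Y|}\,|\Aut A[V\setminus X]|\,.
\]
Extend an element of $G'\cap G''$ by the identity on $X\cup Y$. It preserves the entries of $A[M\cup X]$ and of $A[M\cup Y]$. Each remaining entry of $A$ has one index in $X$ and the other in $Y$, so it is not moved. Thus $|G'\cap G''|\le|\Aut A|$. The claim now follows from
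\[
|G'|\cdot|G''|~=~|G'G''|\cdot|G'\cap G''|~\le~|G|\cdot|\Aut A|\,.
\]
\qed

{\bf Outline of the paper.}
In Section~\ref{ssec:aut} we bound the growth of the automorphism group of a Toeplitz matrix when its last row and column are deleted. Section~\ref{ssec:coset} shows how to search a coset of a permutation group for full cycles, and Section~\ref{ssec:alg} combines the two steps into the recognition algorithm. Section~\ref{sec:hard} contains the hardness results, and Section~\ref{sec:concl} lists open questions.

\section{Recognizing permuted Toeplitz matrices}
\label{sec:alg}

In a square Toeplitz matrix the shift $i\mapsto i+1$ is an isomorphism from the submatrix without the last index to the submatrix without the first index. If we guess these two indices, then (F1) describes all isomorphisms between the two submatrices. We need one which runs through all indices in a single path.

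There may be exponentially many isomorphisms. We will show that, if one of them has this property, then a quasi-polynomial number of candidates is enough to find it.

\subsection{Automorphisms of Toeplitz matrices}
\label{ssec:aut}

Let $T$ be a $\nu$-Toeplitz matrix with $m\ge2$. For integers $p,q\ge0$ with $p+q\le m$, let $T^{p,q}$ arise from $T$ by deleting the first $p$ and the last $q$ positions of every track. The map $(s,i)\mapsto(s,i-p)$ is an isomorphism from $T^{p,q}$ to $T^{0,p+q}$. Hence $|\Aut T^{p,q}|$ depends only on $p+q$, and we denote it by $\alpha(p+q)$.

\begin{lemma}\label{lem:index}
Every $\nu$-Toeplitz matrix with $m\ge 2$ satisfies
\[
\alpha(1)~\le~ n^{\,b\lfloor\log m\rfloor+2n/m}\cdot\alpha(0)\,.
\]
In particular, deleting the last row and column of an $n\times n$ Toeplitz matrix multiplies the number of automorphisms by at most $n^{\log n+2}$.
\end{lemma}
\proof
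Let $1\le d\le m/2$. Let $X$ consist of the first $d$ positions of every track, and $Y$ of the last $d$ positions of every track. These sets are disjoint and have $bd$ elements each. Observation~\ref{obs:delete} gives
\begin{equation}\label{eq:convex}
\alpha(d)^2~\le~ n^{2bd}\,\alpha(0)\,\alpha(2d)\,.
\end{equation}
For $1\le d\le m$ define
\[
\lambda(d)~=~\frac1d\,\log_n\frac{\alpha(d)}{\alpha(0)}\,.
\]
Dividing \eqref{eq:convex} by $\alpha(0)^2$ and taking logarithms, we get $\lambda(d)\le\lambda(2d)+b$ for $d\le m/2$. Let $\ell=\lfloor\log m\rfloor$ and apply this inequality for $d=1,2,4,\ldots,2^{\ell-1}$. It follows that
\[
\lambda(1)~\le~\lambda(2^\ell)+b\ell\,.
\]
Finally, $\alpha(2^\ell)\le n!\le n^n$ and $\alpha(0)\ge1$, so $\lambda(2^\ell)\le n/2^\ell\le 2n/m$. The second statement is the case $b=1$, $m=n$.
\qed

\paragraph{An illustrative example.}
The logarithm in the exponent cannot be avoided. Let $r\ge2$, $g=2^r$ and $n=(2^r-1)g+1$. Define an $n\times n$ Toeplitz matrix $T$ by
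\[
t_{ij}=\begin{cases} h+1 & \mbox{if } j-i=(2^r-2^h)g \mbox{ for some } h\in\{0,\ldots,r-1\},\\ 0&\mbox{otherwise.}\end{cases}
\]
(The numbers $2^r-2^h$ are the periods of the familiar ruler word $abacaba\ldots$ of length $2^r-1$.) We view the non-zero entries as labelled arcs. Write the index $(x-1)g+y$ with $1\le y\le g$ as $(x,y)$, so that the last index is $(2^r,1)$.

In $T^{0,1}$ the arcs lead from $(x,y)$ to $(x+2^r-2^h,y)$ for $1\le x<2^h$. They preserve $y$ and the largest power of two dividing $x$. Suppose that $x=2^h+x'$ with $0<x'<2^h$. If $h=r-1$, there is an arc from $(x',y)$ to $(x,y)$. If $h<r-1$, both indices have an arc to $(x'+2^r-2^h,y)$. So we may remove the leading binary digit of $x$ without leaving the connected component.

For each $y$ there are therefore exactly $r$ components. They contain $(2^h,y)$ for $h=0,\ldots,r-1$, and they have $2^{r-1-h}$ elements. A label determines the length of its arc, so the only isomorphisms between components are translations. Hence $\alpha(1)=(g!)^r$.

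In $T$ the last index receives an arc from every $(2^h,1)$. It merges the $r$ components with $y=1$ into one component with $2^r$ elements. Thus $\alpha(0)=((g-1)!)^r$, and since $n\le 4^r$,
\[
\alpha(1)/\alpha(0)~=~2^{r^2}~\ge~ n^{(\log n)/4}\,.
\]

\subsection{Full cycles in a coset}
\label{ssec:coset}

Let $H\le\Gamma$ be permutation groups on a set $V$ of $n$ elements, and let $\Sigma=\sigma_0\Gamma$ for some permutation $\sigma_0$ of $V$. Assume that $H$ fixes a point $u$, and that $h\Sigma h^{-1}=\Sigma$ for all $h\in H$.

For a sequence $x=(x_1,\ldots,x_k)$ of distinct points with $x_1=u$, put
\[
\Sigma(x)~=~\{\sigma\in\Sigma:\ \sigma(x_i)=x_{i+1}\mbox{ for }1\le i<k\}\,.
\]
We call $x$ a \emph{trace} of length $k$ if $\Sigma(x)\ne\emptyset$. The traces of length $n$ correspond to the $n$-cycles in $\Sigma$. For $h\in H$ and $hx=(h(x_1),\ldots,h(x_k))$ we have $\Sigma(hx)=h\Sigma(x)h^{-1}$, so $H$ acts on the traces of each length.

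The next lemma adapts to cosets the counting idea behind Conway's consistent cycles; see Miklavi\v{c}, Poto\v{c}nik \& Wilson \cite{MPW}.

\begin{lemma}\label{lem:traces}
For every $k$ the group $H$ has at most $|\Gamma|/|H|$ orbits on the traces of length $k$. Given $\sigma_0$, $u$ and generators of $\Gamma$ and $H$, one trace from each orbit of traces of length $n$ can be computed in time $(|\Gamma|/|H|)\cdot n^{O(1)}$.
\end{lemma}
\proof
Let $x$ be a trace of length $k$, and let $\sigma\in\Sigma(x)$. Then
\begin{equation}\label{eq:coset}
\Sigma(x)~=~\sigma\,\Gamma_{x_1,\ldots,x_{k-1}}\,.
\end{equation}
Since $H\le\Gamma$, this gives $|\Sigma(x)|\ge|H_{x_1,\ldots,x_k}|$. The orbit of $x$ consists of $|H|/|H_{x_1,\ldots,x_k}|$ traces $x'$, and each of them has $|\Sigma(x')|=|\Sigma(x)|$.

The sets $\Sigma(x')$ of distinct traces of length $k$ are disjoint, because all traces start at $u$. Every orbit therefore accounts for at least $|H|$ of the $|\Gamma|$ elements of $\Sigma$. This proves the first statement.

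For $k=1,\ldots,n$ we compute a list with exactly one trace $x$ from each orbit, together with an element $\sigma\in\Sigma(x)$. For $k=1$ the list consists of $(u)$ and $\sigma_0$.

Let $x$ and $\sigma$ be on the list for some $k<n$. By \eqref{eq:coset}, the points $y$ for which $(x_1,\ldots,x_k,y)$ is a trace form the set
\[
\{\sigma\gamma(x_k):\ \gamma\in\Gamma_{x_1,\ldots,x_{k-1}}\}\setminus\{x_1,\ldots,x_k\}\,.
\]
This set is invariant under $H_{x_1,\ldots,x_k}$. From each orbit of that group on the set we choose one point $y=\sigma\gamma(x_k)$, and we put $(x_1,\ldots,x_k,y)$ and $\sigma\gamma$ on the next list.

Every trace of length $k+1$ can be mapped by $H$ to one whose first $k$ points form a listed trace, and then, without moving these points, to a trace on the new list. If two traces on the new list lie in one orbit, then they extend the same listed trace $x$, and their last points lie in one orbit of $H_{x_1,\ldots,x_k}$. Hence they coincide, and the new list is as required.

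Each list has at most $|\Gamma|/|H|$ members, and by (F3) each member is processed in polynomial time.
\qed

\subsection{The recognition algorithm}
\label{ssec:alg}

For a shape $\nu$ with $m\ge2$ put
\[
Q~=~n^{\,b\lfloor\log m\rfloor+\lceil 2n/m\rceil+2b}\,.
\]

\begin{theorem}\label{thm:mosaic}
Let $\nu$ be a shape with $m\ge2$, and let $A$ be a matrix on a set $V$ of $n$ elements. At most $n^{2b}Q$ distinct $\nu$-Toeplitz matrices are isomorphic to $A$. A deterministic algorithm lists all of them, each with an isomorphism to $A$, in time $n^{2b+O(1)}Q$ plus $n^{2b+O(1)}$ isomorphism tests on graphs with $n^{O(1)}$ vertices.
\end{theorem}
\proof
We run through all choices of $2b$ distinct elements $u_1,\ldots,u_b,v_1,\ldots,v_b$ of $V$. Here $u_s$ and $v_s$ are guesses for the first and the last element of track $s$. Put $U=\{u_1,\ldots,u_b\}$, $L=\{v_1,\ldots,v_b\}$ and $u_{b+1}=u_1$. We define three sets of permutations of $V$.
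\begin{itemize}
\item $\Sigma$ consists of the permutations which map $v_s$ to $u_{s+1}$ for all $s$ and restrict to an isomorphism from $A[V\setminus L]$ to $A[V\setminus U]$.
\item $\Gamma$ consists of the permutations which fix every point of $L$ and restrict to an automorphism of $A[V\setminus L]$.
\item $H$ consists of the automorphisms of $A$ which fix every point of $U\cup L$.
\end{itemize}
Then $\Sigma$ is empty or a coset $\sigma_0\Gamma$. Every $h\in H$ restricts to automorphisms of $A[V\setminus L]$ and of $A[V\setminus U]$. Hence $H\le\Gamma$ and $h\Sigma h^{-1}=\Sigma$. If $\Sigma\neq\emptyset$, we are thus in the setting of Section~\ref{ssec:coset} with $u=u_1$.

For each choice the algorithm does the following.
\begin{enumerate}
\item Using (F1) and (F3), compute an element of $\Sigma$ if there is one, and generators and orders of $\Gamma$ and $H$.
\item If $\Sigma=\emptyset$ or $|\Gamma|>Q\,|H|$, discard the choice.
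\item Otherwise compute one trace of length $n$ from each $H$-orbit, by Lemma~\ref{lem:traces}.
\item Cut each of these traces into consecutive pieces of lengths $n_1,\ldots,n_b$, and assign the $i$-th point of piece $s$ to position $(s,i)$. If this turns $A$ into a $\nu$-Toeplitz matrix, output that matrix and the assignment.
\end{enumerate}
There are at most $n^{2b}$ choices, and each yields at most $Q$ traces. This gives the running time and bounds the number of outputs. Every output is correct, by the test in Step~4.

It remains to show that no matrix is missed. Let $\varphi$ be an isomorphism from a $\nu$-Toeplitz matrix $T$ to $A$. Consider the choice $u_s=\varphi(s,1)$, $v_s=\varphi(s,n_s)$; these elements are distinct since $m\ge2$. Let
\[
x~=~\big(\varphi(1,1),\ldots,\varphi(1,n_1),\ \varphi(2,1),\ \ldots,\ \varphi(b,n_b)\big)\,.
\]
The $n$-cycle which runs through $x$ maps $v_s$ to $u_{s+1}$, and it maps $\varphi(s,i)$ to $\varphi(s,i+1)$ for $i<n_s$. Since $T$ is $\nu$-Toeplitz, this cycle belongs to $\Sigma$. So $\Sigma\ne\emptyset$ and $x$ is a trace.

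With $\alpha$ defined by $T$, we have $|\Gamma|=\alpha(1)$ and $|H|\ge n^{-2b}\alpha(0)$. Lemma~\ref{lem:index} gives $|\Gamma|\le Q\,|H|$, so the choice survives Step~2. Step~3 then finds a trace $hx$ with $h\in H$. As $h$ is an automorphism of $A$, the traces $hx$ and $x$ produce the same matrix in Step~4, namely $T$.
\qed

\begin{theorem}\label{thm:main}
\mbox{}
\begin{itemize}
\item[(a)] For $n\times n$ matrices, the simultaneous and the independent recognition problem can be solved deterministically in time $n^{O(\log n)}$ plus polynomially many isomorphism tests on graphs of polynomial size. In particular, they can be solved in time $2^{O(\log^3 n)}$.
\item[(b)] For $k\times N$ matrices with $2\le k\le N$, the independent recognition problem can be solved deterministically in time $N^{O(\log k+N/k)}$ plus polynomially many such tests.
\end{itemize}
In each case the algorithm lists all Toeplitz matrices into which the input can be permuted, each together with suitable permutations.
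\end{theorem}
\proof
The simultaneous problem is the case $\nu=(n)$ of Theorem~\ref{thm:mosaic}, in which $Q\le n^{\log n+4}$.

For the independent problem, let $C$ be the given $k\times N$ matrix, and let $V$ be the disjoint union of its row set and its column set. Consider the matrix
\[
A=\begin{pmatrix} \mathbf{0}& C\\ \mathbf{0}&\mathbf{1}\end{pmatrix}
\]
on $V$, where $\mathbf 0$ and $\mathbf 1$ denote constant blocks. We apply Theorem~\ref{thm:mosaic} with $\nu=(k,N)$. Of its outputs we keep those whose main diagonal is $0$ on the first track and $1$ on the second. They assign the rows of $C$ to the first track and the columns to the second. Their upper right blocks are therefore exactly the Toeplitz matrices into which $C$ can be permuted.

Here $b=2$, $m=k$ and $|V|\le 2N$, so $Q=N^{O(\log k+N/k)}$. This proves (b), and for $k=N$ it completes (a). The bound $2^{O(\log^3n)}$ follows from (F2).
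\qed

Since the algorithm finds all Toeplitz forms of the input, it also serves for subclasses. We write $A^\varphi=(a_{\varphi(i)\varphi(j)})$.

\begin{corollary}\label{cor:qap}
Let $\mathcal K$ be a class of square Toeplitz matrices with a polynomial membership test. Then permuted members of $\mathcal K$ can be recognized in quasi-polynomial time, in both variants.

Suppose further that $\mathcal A$ is a class of matrices for which a permutation $\varphi$ with $A^\varphi\in\mathcal A$ can be found, or shown not to exist, in polynomial time. Suppose also that the QAP is polynomially solvable on $\mathcal A\times\mathcal K$. Then the instances $(A,B)$ with $(A^\varphi,B^\psi)\in\mathcal A\times\mathcal K$ for some $\varphi$ and $\psi$ can be recognized and solved in quasi-polynomial time.
\end{corollary}
\proof
Apply the membership test to every matrix listed by Theorem~\ref{thm:main}(a). For the second statement use $Z_\pi(A^\varphi,B^\psi)=Z_{\varphi\pi\psi^{-1}}(A,B)$.
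\qed

\section{Hardness for rectangular matrices}
\label{sec:hard}

The bound in Theorem~\ref{thm:main}(b) deteriorates as $N/k$ grows. We now show that the problem itself becomes hard. Observation~\ref{obs:delete} used that an entry involves only two indices, whereas a large supply of columns can express conditions on four rows at a time.

\subsection{Weights on sets of rows}

Let $R$ be a set of $k\ge5$ rows, and let $w$ assign a non-negative integer to every subset of $R$, with $w(S)=0$ for $|S|>4$. For an ordering $r_1,\ldots,r_k$ of $R$ and a set $S\subseteq R\setminus\{r_k\}$, put $S^+=\{r_{i+1}: r_i\in S\}$. We call the ordering \emph{$w$-invariant} if $w(S^+)=w(S)$ for all such $S$. The reverse of a $w$-invariant ordering is also $w$-invariant.

Once the rows are ordered, ordering the columns is an Euler path problem. This is the classical method for assembling a word from its subwords of a given length; see Pevzner \cite{Pevzner}.

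\begin{lemma}\label{lem:weights}
Let $K=1+\sum_S w(S)$. In time polynomial in $k$ and $K$ one can construct a $0$-$1$ matrix $M$ with row set $R$ and $O(k^4K)$ columns such that the following holds.
\begin{itemize}
\item[(i)] Every column has at most four $1$'s, and every such column occurs at least twice.
\item[(ii)] For an ordering of the rows, the columns can be ordered so as to give a Toeplitz matrix if and only if the ordering of the rows is $w$-invariant.
\end{itemize}
\end{lemma}
\proof
For every $X\subseteq R$ with $|X|\le4$, let $M$ contain the incidence vector of $X$ as a column exactly
\[
\mu(X)~=~2K+2\sum_{S\supseteq X}(-1)^{|S\setminus X|}\,w(S)
\]
times. Then $2\le\mu(X)\le4K$, which gives (i) and the number of columns.

Let $c(S)$ be the number of columns with a $1$ in every row of $S$. We have $c(S)=0$ for $|S|>4$. For $|S|\le4$, inclusion--exclusion gives
\begin{equation}\label{eq:count}
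c(S)~=\sum_{X\supseteq S,\ |X|\le4}\mu(X)~=~2K\sum_{j=0}^{4-|S|}\binom{k-|S|}{j}+2w(S)\,.
\end{equation}
Hence $c(S^+)-c(S)=2\,(w(S^+)-w(S))$ for every ordering of the rows and every $S\subseteq R\setminus\{r_k\}$.

Suppose that $M$ has been arranged as a Toeplitz matrix with $N$ columns. For $j<N$, column $j$ has $1$'s throughout $S$ if and only if column $j+1$ has $1$'s throughout $S^+$. Thus $|c(S^+)-c(S)|\le1$, and so $w(S^+)=w(S)$.

Conversely, let the rows be in a $w$-invariant ordering. We call $(z_1,\ldots,z_{k-1})$ the upper part and $(z_2,\ldots,z_k)$ the lower part of a column $(z_1,\ldots,z_k)$. The numbers $c(S)$ with $S\subseteq R\setminus\{r_k\}$ determine the multiset of upper parts by inclusion--exclusion. The numbers $c(S^+)$ determine the multiset of lower parts in the same way. Since $c(S^+)=c(S)$, these two multisets are equal.

Form a directed multigraph on the $0$-$1$ words of length $k-1$ with at most four $1$'s. For each column it has one arc, leading from the lower part to the upper part. We have just seen that every vertex has equal in-degree and out-degree. By (i), every vertex $(y_1,\ldots,y_{k-1})$ has an arc to $(0,y_1,\ldots,y_{k-2})$, so the zero word can be reached from every vertex.

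The multigraph therefore has an Euler tour. If the columns are listed along this tour, then the upper part of each column is the lower part of the next one. This is the Toeplitz property.
\qed

\subsection{The reduction}

An instance of {\sc Positive One-in-Three Sat} consists of $q\ge1$ clauses, each containing three unnegated variables. It is \emph{satisfiable} if some truth assignment makes exactly one variable of each clause true. This problem is NP-complete \cite{Schaefer,GJ}.

The standard reduction from {\sc 3-Sat} has linear size. Under the Exponential Time Hypothesis (ETH) and by the sparsification lemma \cite{IPZ}, the problem therefore cannot be solved in time $2^{o(q)}$.

\begin{lemma}\label{lem:sat}
For an instance with $q$ clauses one can construct in polynomial time a set $R$ of $k=6q+4$ rows and weights $w$ with $\sum_Sw(S)=O(q^2)$, such that $R$ has a $w$-invariant ordering if and only if the instance is satisfiable.
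\end{lemma}
\proof
For the $j$-th variable of clause $c$, where $1\le c\le q$ and $1\le j\le3$, we introduce two rows $x_{cj}$ and $y_{cj}$. Let $I$ be the set of these $6q$ rows, and let $R=I\cup\{u,u',v',v\}$ with four further rows.

Define a bijection $\tau\colon I\cup\{u'\}\to I\cup\{v'\}$ by $u'\mapsto x_{11}$ and
\[
x_{c1}\mapsto x_{c2}\mapsto x_{c3}\mapsto x_{c+1,1}\,,\qquad
y_{c1}\mapsto y_{c3}\mapsto y_{c2}\mapsto y_{c1}\,,
\]
where $x_{q+1,1}$ stands for $v'$.

Let $F$ be the following coloured graph on $I\cup\{u'\}$. Its colouring $\chi$ uses the colours $1,\ldots,3q+1$, and the colour classes are $\{u'\}$ and the pairs $\{x_{cj},y_{cj}\}$. Whenever $(c,j)$ and $(c',j')$ are distinct occurrences of one variable, $F$ has the edges $\{x_{cj},x_{c'j'}\}$ and $\{y_{cj},y_{c'j'}\}$.

A colour-preserving automorphism of $F$ exchanges $x_{cj}$ and $y_{cj}$ either for all occurrences of a variable or for none. These automorphisms are thus exactly the maps $\gamma_\theta$, where $\theta$ is a truth assignment and $\gamma_\theta$ performs the exchanges for the true variables.

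The non-zero weights are
\begin{align*}
&w(\{u,v\})=1,\\
&w(\{u,v'\})=w(\{u',v\})=2,\\
&w(\{u,v',z\})=w(\{u',v,\tau(z)\})=\chi(z) &&\mbox{for every vertex $z$ of $F$},\\
&w(\{u,v',z,z'\})=w(\{u',v,\tau(z),\tau(z')\})=1 &&\mbox{for every edge $\{z,z'\}$ of $F$}.
\end{align*}
All the listed sets are distinct, and the weights sum to $O(q^2)$.

We first claim that a $w$-invariant ordering exists if and only if there is an assignment $\theta$ with the following property.
\begin{quote}
(P)\quad Iterating $\tau\gamma_\theta$ from $u'$ visits all of $I$ before reaching $v'$.
\end{quote}

Let $r_1,\ldots,r_k$ be $w$-invariant. Then all $k-d$ pairs of rows at distance $d$ have the same weight. Only one pair has weight $1$, so $u$ and $v$ are at distance $k-1$. After a reversal we may assume $r_1=u$ and $r_k=v$. Only two pairs have weight $2$, so both are at distance $k-2$. This means $r_2=u'$ and $r_{k-1}=v'$.

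The map $\sigma\colon r_i\mapsto r_{i+1}$, $2\le i\le k-2$, is now a bijection from $I\cup\{u'\}$ to $I\cup\{v'\}$. For all $S\subseteq I\cup\{u'\}$ we have
\begin{equation}\label{eq:shift}
(\{u,v'\}\cup S)^+~=~\{u',v\}\cup\sigma(S)\,.
\end{equation}
Invariance for $|S|=1$ says that $\tau^{-1}\sigma$ preserves the colours of $F$, and invariance for $|S|=2$ says that it preserves the edges. Hence $\sigma=\tau\gamma_\theta$ for some $\theta$, and (P) holds.

Conversely, assume (P). Order the rows by taking first $u$, then the path from $u'$ to $v'$, and then $v$. Now \eqref{eq:shift} holds with $\sigma=\tau\gamma_\theta$, and the sets $\{u,v'\}\cup S$ and $\{u',v\}\cup\sigma(S)$ have equal weight. Every set of non-zero weight which avoids $r_k=v$ is of the first form, and every set of non-zero weight which avoids $r_1=u$ is of the second form. So the ordering is $w$-invariant, and the claim is proved.

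It remains to decide when (P) holds. Fix a clause $c$, omit the index $c$, and let $J\subseteq\{1,2,3\}$ be the set of its true places. The table lists the rows visited by iterating $\tau\gamma_\theta$ from $x_1$, until $x_{c+1,1}$ is reached.
\[
\begin{array}{c|l@{\qquad\qquad}c|l}
J&\mbox{rows visited}&J&\mbox{rows visited}\\ \hline
\emptyset & x_1,x_2,x_3 & \{1,2\} & x_1,y_3,y_2,x_3\\
\{1\} & x_1,y_3,y_2,y_1,x_2,x_3 & \{1,3\} & x_1,y_3\\
\{2\} & x_1,x_2,y_1,y_3,y_2,x_3 & \{2,3\} & x_1,x_2,y_1,y_3\\
\{3\} & x_1,x_2,x_3,y_2,y_1,y_3 & \{1,2,3\} & x_1,y_3
\end{array}
\]
The path from $u'$ thus passes through the clauses one after the other, and it visits all six rows of a clause exactly when $|J|=1$. Hence (P) holds if and only if $\theta$ satisfies the instance.
\qed

The next lemma enlarges a matrix without changing the ratio of its sides. Let $I_g$ be the identity matrix of order $g$. Up to permutations, the Kronecker product $C\otimes I_g$ is block diagonal with $g$ copies of $C$.

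\begin{lemma}\label{lem:pad}
Let $C$ be a $0$-$1$ matrix with at least two rows and two columns. Assume that any two rows have at least two $1$'s in common, and that the same holds for any two columns. Then, for every $g\ge1$, the matrix $C\otimes I_g$ can be made Toeplitz by independent permutations if and only if $C$ can.
\end{lemma}
\proof
If $T$ has the entries $f(i-j)$, then the entry of $T\otimes I_g$ in row $i$ and column $j$ is $f((i-j)/g)$ when $g$ divides $i-j$, and is $0$ otherwise. This proves the ``if''-part.

Now let $C\otimes I_g$ be arranged as a Toeplitz matrix. Call two rows \emph{related} if they belong to the same copy of $C$. Related rows have at least two common $1$'s, and unrelated rows have none. In a Toeplitz matrix the numbers of common $1$'s of the rows $i,i'$ and of the rows $i+1,i'+1$ differ by at most one. Hence whether two rows are related depends only on their distance.

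Let $p$ be the least positive distance between related rows. Then rows which are congruent modulo $p$ are related, and the first $p$ rows are pairwise unrelated. So the row sets of the copies are the residue classes modulo $p$, and $p=g$.

The same argument applies to the columns. The rows and the columns of one copy thus form two arithmetic progressions with difference $g$. The submatrix on these rows and columns is a Toeplitz arrangement of $C$.
\qed

\begin{theorem}\label{thm:hard}
Consider the independent recognition problem for $0$-$1$ matrices with $k$ rows and $N\ge k$ columns.
\begin{itemize}
\item[(a)] For every fixed $\varepsilon>0$ it is NP-complete on the matrices with $N\le k^{1+\varepsilon}$.
\item[(b)] On the matrices with $N\le k\log^6k$ it is solvable in quasi-polynomial time, but not in polynomial time unless ETH fails.
\end{itemize}
\end{theorem}
\proof
Membership in NP is clear, and the algorithm in (b) is given by Theorem~\ref{thm:main}(b) and (F2).

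Take an instance of {\sc Positive One-in-Three Sat} with $q$ clauses. Lemmas~\ref{lem:sat} and~\ref{lem:weights} give a matrix $M$ with $k_0=6q+4\ge10$ rows and $N_0=O(q^6)$ columns, where $N_0\ge k_0$. It can be permuted into a Toeplitz matrix if and only if the instance is satisfiable. The same is true of the matrix $C$ obtained from $M$ by exchanging $0$ and $1$.

By Lemma~\ref{lem:weights}(i), $C$ has at least two all-one columns, and any two of its columns have at least $k_0-8\ge2$ common $1$'s. So Lemma~\ref{lem:pad} applies, and $C\otimes I_g$ is an equivalent instance for every $g$. It has $k=k_0g$ rows and $N=\rho k$ columns, where $\rho=N_0/k_0=O(q^5)$.

For (a) choose $g=N_0^{\lceil1/\varepsilon\rceil}$. Then $\rho\le g^\varepsilon\le k^\varepsilon$, and the construction takes polynomial time.

For (b) choose $g=2^{\lceil\rho^{1/6}\rceil}$. Then $\rho\le\log^6g\le\log^6k$, and the matrix has size $2^{O(q^{5/6})}$. A polynomial recognition algorithm would decide satisfiability in time $2^{O(q^{5/6})}$, which contradicts ETH.
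\qed

\section{Conclusions}
\label{sec:concl}

We have shown that a hidden Toeplitz structure of a square matrix can be recovered in quasi-polynomial time, whatever the entries are, and whether one permutation or two were used to hide it. The reason is that deleting the last row and column of a Toeplitz matrix enlarges its automorphism group by a factor of at most $n^{O(\log n)}$. For rectangular matrices the problem becomes NP-complete once the ratio of the sides may be a fixed positive power of the shorter side.

The main remaining question is whether square matrices admit a polynomial algorithm, or at least a polynomial reduction to graph isomorphism. By the example in Section~\ref{ssec:aut}, this cannot be achieved by sharpening Lemma~\ref{lem:index}. By Theorem~\ref{thm:hard}(b), a polynomial algorithm would not extend to all matrices with a polylogarithmic ratio of sides, unless ETH fails.

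\c{C}ela, Deineko \& Woeginger \cite{CDW} also ask for the recognition of permuted sums of a monotone anti-Monge matrix and a down-benevolent Toeplitz matrix. Our method relies on exact equality along the diagonals and does not settle that question.

\end{document}
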